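# GLOBAL APPROXIMATE NEWTON METHODS WITHOUT LOCAL ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bank–Rose convergence theorem for damped approximate Newton methods. The setting is theirs: a bounded level set, a Jacobian that is Lipschitz on a suitable ball, approximate Jacobians with uniformly bounded inverses, relative linear residuals bounded below one, and their damping rule. One Taylor estimate and one telescoping sum show that error and residual agree, up to constant factors, at every iterate. Convergence and the necessary and sufficient conditions for superlinear and higher order convergence follow. No separate analysis near the root is needed, and the Jacobian is never inverted.

**AMS subject classifications.** 65H10

**1. Introduction.** This note concerns the solution of

$$g(u)=0,\qquad g:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

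by the iteration

$$M_kx_k=-g_k,\qquad u_{k+1}=u_k+t_kx_k. \tag{1.2}$$

Here $g_k=g(u_k)$, the matrix $M_k$ stands in for the Jacobian $g_k'=g'(u_k)$, and $t_k$ is a damping parameter. The accuracy of the correction $x_k$ is measured by

$$\alpha_k=\frac{\|g_k+g_k'x_k\|}{\|g_k\|}. \tag{1.3}$$

Bank and Rose [1] studied the choice $t_k=(1+\mathcal K_k\|g_k\|)^{-1}$. For a smooth homeomorphism $g$, and under conditions on $M_k$, $\alpha_k$ and $\mathcal K_k$ recalled in Section 2, they proved that the iterates converge to the root $u^*$ from any $u_0$. They also showed that the convergence is superlinear exactly when $\alpha_k\to0$, and of order $1+p$, $0<p\le1$, exactly when $\alpha_k=O(\|g_k\|^p)$.

Their proof has a global part and a local part. The global part shows that the residuals decrease and that the iterates form a Cauchy sequence. The local part transfers rates from residuals to errors. It uses a second Taylor expansion, between $u_k$ and $u^*$, and a uniform bound on $g'(u)^{-1}$. It also uses a small ball about $u^*$ in which the remainder can be absorbed, giving

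$$\|u_k-u^*\|\le c\,\|g_k\|. \tag{1.4}$$

The local theories of Dennis and Moré [5] and of Dembo, Eisenstat and Steihaug [4] likewise rest on the invertibility of $g'(u^*)$, as does the textbook treatment [7]. For singular roots, Lee and Wright [8] assume an error bound instead.

We show that the local part can be deleted, with nothing put in its place. The descent estimate says that the length of each step is bounded by the drop in the residual:

$$\|u_{k+1}-u_k\|\le c\,\{\|g_k\|-\|g_{k+1}\|\}. \tag{1.5}$$

Summing (1.5) is how one proves that the iterates converge, and the same sum is already (1.4), for every $k\ge0$. The reverse of (1.4) is the mean value inequality. Every statement about errors then reduces to the same statement about residuals. The second expansion, the inverse Jacobian, the small ball, and the separate arguments for necessity and sufficiency all disappear.

The two ingredients are not new. The one-step estimate is that of [1], rederived here in a two-sided form. Inequalities such as (1.5) are familiar from Caristi's fixed point theorem [2], and Eisenstat and Walker [6] use one to prove convergence of inexact Newton iterates. Polyak and Tremba [9] sum step lengths to bound the error of damped Newton methods with exact linear solves and a uniformly surjective Jacobian. Our contribution is the observation that this sum supplies the whole rate characterization of [1], including the converse statements. We have not seen it used in this way.

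Section 2 proves Proposition 2.1 and Theorems 2.2–2.4 of [1], using only elementary calculus. Section 3 shows that the proof also covers the adaptive algorithm of that paper.

**2. Parameter Selection and Convergence.** Fix any norm on $\mathbb R^n$ and the induced matrix norm. Put $r_k=\|g_k\|$ and

$$t_k=\frac1{1+\mathcal K_kr_k}. \tag{2.1}$$

As in [1], we suppose that $r_k>0$ for all $k$, since otherwise a root has been reached. We write $a_k=O(b_k)$ when $|a_k|\le cb_k$ for all $k$ with a single constant $c$. Our assumptions are the following.

*Assumption A1:* The level set $S_0=\{u:\|g(u)\|\le r_0\}$ is bounded.

*Assumption A2:* The map $g$ is differentiable, and $\|M_k^{-1}\|\le k_1$ whenever $u_k\in S_0$.

*Assumption A3:* The Jacobian $g'$ has Lipschitz constant $k_2$ on the ball

$$S_1=\Big\{u:\|u\|\le\sup_{v\in S_0}\|v\|+k_1r_0\Big\}.$$

We set $\beta=k_1^2k_2/2$ and $L=\sup_{S_1}\|g'\|$. The latter is finite by A1 and A3.

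*Assumption A4:* There are constants $\bar\alpha\in(0,1)$, $\delta\in(0,1-\bar\alpha)$ and $\bar{\mathcal K}$ such that, for all $k$,

$$\alpha_k\le\bar\alpha,\qquad 0\le\mathcal K_k\le\bar{\mathcal K},\qquad \mathcal K_k\ge\frac{\beta}{1-\alpha_k-\delta}-\frac1{r_k}. \tag{2.2}$$

These are the hypotheses of [1, Proposition 2.1], where $\bar\alpha$ and $\bar{\mathcal K}$ are called $\alpha_0$ and $\mathcal K_0$, except that we do not require $g'$ to be nonsingular on $S_0$. Any constant $\mathcal K_k\ge\beta/(1-\bar\alpha-\delta)$ is admissible in (2.2).

**Proposition 2.1.** *Assume A1–A4. Then, for all $k$, we have $u_k\in S_0$,*

$$r_{k+1}\le(1-\delta t_k)\,r_k, \tag{2.3}$$

*and*

$$\Big|\frac{r_{k+1}}{r_k}-\alpha_k\Big|\le(2\bar{\mathcal K}+\beta)\,r_k. \tag{2.4}$$

*Proof.* Suppose $u_k\in S_0$, as is true for $k=0$. Then $\|x_k\|\le k_1r_k\le k_1r_0$, so the segment from $u_k$ to $u_{k+1}$ lies in $S_1$. In the identity

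$$g_{k+1}-t_k(g_k+g_k'x_k)=(1-t_k)g_k+\int_0^1\{g'(u_k+st_kx_k)-g_k'\}\,t_kx_k\,ds,$$

the integral has norm at most $\tfrac12k_2t_k^2\|x_k\|^2\le\beta t_k^2r_k^2$. Taking norms and dividing by $r_k$ gives

$$\Big|\frac{r_{k+1}}{r_k}-t_k\alpha_k\Big|\le 1-t_k+\beta t_k^2r_k. \tag{2.5}$$

Since $\mathcal K_k+1/r_k=1/(t_kr_k)$, the last condition in (2.2) reads $\beta t_kr_k\le1-\alpha_k-\delta$. Substituting this in (2.5) gives (2.3). Hence $u_{k+1}\in S_0$, and the induction continues.

Replacing $t_k\alpha_k$ by $\alpha_k$ in (2.5) costs at most $1-t_k$. Since $1-t_k=t_k\mathcal K_kr_k\le\bar{\mathcal K}r_k$ and $t_k\le1$, this gives (2.4). □

We can now prove the main result. Let $\theta=1-\delta/(1+\bar{\mathcal K}r_0)$, so that $0<\theta<1$.

**Theorem 2.2.** *Assume A1–A4. Then*

*(i) the residuals $r_k$ decrease strictly to zero, and $u_k$ converges to a root $u^*\in S_0$. The errors $e_k=\|u_k-u^*\|$ satisfy*

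$$\frac{r_k}{L}\le e_k\le\frac{k_1}{\delta}\,r_k\le\frac{k_1r_0}{\delta}\,\theta^k\qquad\text{for all }k\ge0, \tag{2.6}$$

*so the convergence is at least R-linear;*

*(ii) the convergence is superlinear if and only if $\alpha_k\to0$; more precisely,*

$$\alpha_k\to0\iff r_{k+1}/r_k\to0\iff e_{k+1}/e_k\to0;$$

*(iii) for each $p\in(0,1]$, the convergence has Q-order $1+p$ if and only if $\alpha_k=O(r_k^p)$; more precisely,*

$$\alpha_k=O(r_k^p)\iff r_{k+1}=O(r_k^{1+p})\iff e_{k+1}=O(e_k^{1+p}).$$

*Proof.* Since $t_k\ge1/(1+\bar{\mathcal K}r_0)$, (2.3) gives $r_{k+1}\le\theta r_k$. It also gives

$$\|u_{k+1}-u_k\|\le k_1t_kr_k\le\frac{k_1}{\delta}(r_k-r_{k+1}).$$

Summing, we obtain

$$\|u_m-u_k\|\le\frac{k_1}{\delta}(r_k-r_m)\qquad\text{for }m\ge k. \tag{2.7}$$

Thus $u_k$ converges to some $u^*$, and $g(u^*)=0$ by continuity. Letting $m\to\infty$ in (2.7) gives $e_k\le(k_1/\delta)r_k$. The mean value inequality on the convex set $S_1$ gives $r_k=\|g(u_k)-g(u^*)\|\le Le_k$. This proves (i).

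By (2.4), $\alpha_k$ and $r_{k+1}/r_k$ differ by $O(r_k)$, a quantity that tends to zero and is $O(r_k^p)$. This is the first equivalence in both (ii) and (iii). By (2.6), $e_k/r_k$ lies between two positive constants. This is the second equivalence in both. □

Theorem 2.2 contains Proposition 2.1 and Theorem 2.2 of [1]. There, R-linear convergence and the necessity of the conditions on $\alpha_k$ for the error rates are stated in a ball about $u^*$; here they hold for the whole sequence. The global theorem [1, Theorem 2.3] follows at once.

**Theorem 2.3.** *Let $g:\mathbb R^n\to\mathbb R^n$ be a homeomorphism satisfying A2, with $g'$ Lipschitz on closed bounded sets. Then A1 and A3 hold for every $u_0$. If the parameters satisfy A4, the iterates converge to the unique root of $g$, and all conclusions of Theorem 2.2 hold.*

*Proof.* The set $S_0$ is the image of a compact ball under the continuous map $g^{-1}$, so it is bounded. Hence $S_1$ is closed and bounded, and A3 holds. Apply Theorem 2.2. The root is unique because $g$ is injective. □

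The rates can also be expressed through the quantity of Dennis and Moré [5],

$$d_k=\frac{\|(M_k-g'(u^*))x_k\|}{\|x_k\|};$$

see Cătinaş [3] on the relation between the two descriptions. The next result is [1, Theorem 2.4], without its additional hypothesis that $\|M_k\|$ be bounded.

**Theorem 2.4.** *Assume A1–A4. The convergence is superlinear if and only if $d_k\to0$. For $p\in(0,1]$, it has Q-order $1+p$ if and only if $d_k=O(\|x_k\|^p)$.*

*Proof.* By (1.3),

$$(1-\bar\alpha)r_k\le\|g_k'x_k\|\le L\|x_k\|\le Lk_1r_k,$$

so $r_k/\|x_k\|$ lies between two positive constants. By (1.2),

$$(M_k-g'(u^*))x_k=(g_k'-g'(u^*))x_k-(g_k+g_k'x_k).$$

Therefore $\big|d_k-\alpha_kr_k/\|x_k\|\big|\le k_2e_k$, which is $O(r_k)$ by (2.6). It follows that $d_k\to0$ if and only if $\alpha_k\to0$, and that $d_k=O(\|x_k\|^p)$ if and only if $\alpha_k=O(r_k^p)$. Apply Theorem 2.2. □

We close the section with three remarks on the scope of the argument.

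*Remark R1:* Inequality (2.6) concerns the iterates only. The usual local argument bounds $\|u-u^*\|$ by a multiple of $\|g(u)\|$ on a whole neighborhood of $u^*$. This is more than is needed, and under A1–A4 it can be false.

For example, take the homeomorphism $g(y,z)=(y,z^3)$, with $u_0=(1,0)$, $M_k=I$ and a sufficiently large constant $\mathcal K_k$. The iterates stay on the $y$-axis and $\alpha_k=0$, so Theorem 2.3 gives quadratic convergence. Yet $\|u\|/\|g(u)\|$ is unbounded as $u\to0$ along the $z$-axis.

*Remark R2:* The proofs of Proposition 2.1 and Theorem 2.2 use $M_k$ only through $\|x_k\|\le k_1r_k$, and they use no compactness. They therefore apply unchanged to Fréchet differentiable maps between Banach spaces, with any corrections that obey this bound. Extensions of this kind are also noted in [1].

*Remark R3:* Assumption A1 may be dropped if $S_1$ is replaced, in A3 and in the definition of $L$, by the closed ball of radius $k_1r_0/\delta$ about $u_0$. Indeed, if (2.3) holds for all indices below $k$, then summing as in (2.7) gives $\|u_k-u_0\|\le(k_1/\delta)(r_0-r_k)$. The next step has length at most $k_1r_k\le(k_1/\delta)r_k$, so it stays in that ball. The rest of the proof is unchanged.

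**3. Algorithm.** The constant $\beta$ is seldom known, so Algorithm Global of [1, Section 3] tests (2.3) directly. It starts with $\mathcal K=0$ and tries the step $t_k=(1+\mathcal Kr_k)^{-1}$. If (2.3) fails, it replaces $\mathcal K$ by $10\mathcal K$, or by $1$ when $\mathcal K=0$, and tries again. If (2.3) holds, it accepts the step and passes $\mathcal K/10$ to the next iteration.

**Proposition 3.1.** *Assume A1–A3, and let $\alpha_k\le\bar\alpha$ for all $k$, where $\bar\alpha\in(0,1)$ and $\delta\in(0,1-\bar\alpha)$. Put $\mathcal K^*=\beta/(1-\bar\alpha-\delta)$. Then the algorithm accepts each step after finitely many trials, and the conclusions of Theorems 2.2 and 2.4 hold with $\bar{\mathcal K}=\max\{1,10\mathcal K^*\}$.*

*Proof.* If $u_k\in S_0$, then (2.5) holds for every trial step, and it implies (2.3) whenever $\mathcal K\ge\mathcal K^*$. So $\mathcal K$ is increased only when $\mathcal K<\mathcal K^*$. Hence the trials terminate and $\mathcal K$ never exceeds $\bar{\mathcal K}$. The accepted step satisfies (2.3), so $u_{k+1}\in S_0$. The last condition in (2.2) was used in Section 2 only to obtain (2.3), and the remaining arguments apply as written. □

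When $k_1$ is known, (2.6) also provides a stopping rule. At every iterate of the algorithm, $\|u_k-u^*\|\le(k_1/\delta)\|g_k\|$.
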